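\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{A Short Proof of the Chernoff Index Formula\\ for the Cox Test of Separate Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liu and Ying showed that, for two separate parametric families, both maximal error probabilities of the generalized likelihood ratio test decay exponentially, at a rate equal to the smallest Chernoff index between a member of one family and a member of the other. We give a short, self-contained proof of this theorem. The upper bound and the lower bound each come from integrating one pointwise inequality. No large deviations theorem, random field change of measure, truncation or Neyman--Pearson lemma is used. The argument needs only finitely many moments of the score, and its upper bound holds at every sample size.
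\end{abstract}

\section{Introduction}

The problem of deciding between two separate parametric families goes back to \cite{cox61,cox62}. One observes an independent sample $X_1,\dots,X_n$ from a density $f$ relative to a measure $\mu$, and must choose between
\[
H_0: f\in\{g_\theta:\theta\in\Theta\}
\qquad\mbox{and}\qquad
H_1: f\in\{h_\gamma:\gamma\in\Gamma\}.
\]
All of these distributions are taken to be mutually absolutely continuous. Write $G_\theta=\prod_{i=1}^n g_\theta(X_i)$ and $H_\gamma=\prod_{i=1}^n h_\gamma(X_i)$ for the likelihoods. The generalized likelihood ratio test rejects $H_0$ on the event
\[
C_\lambda=\{LR_n>\lambda\},
\qquad
LR_n=\frac{\max_{\gamma\in\Gamma}H_\gamma}{\max_{\theta\in\Theta}G_\theta}.
\]

For a single pair $(g_\theta,h_\gamma)$, \cite{chernoff} found the common exponential rate $\rho_{\theta\gamma}$ of the two error probabilities at $\lambda=1$. \cite{lly}, cited below as LLY, solved the composite problem. Their main result, Theorem 4 of the arXiv version whose numbering we follow, states that each of the two maximal error probabilities of $C_1$ has rate $\min_{\theta,\gamma}\rho_{\theta\gamma}$.

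Related results are available for models with more structure. \cite{hoeffding} treated multinomial distributions, and \cite{kallenberg} studied the Chernoff efficiency of likelihood ratio tests in exponential families. \cite{msw} showed that the worst pair determines the optimal exponent for finite families, and for compact convex families on a finite sample space. They also gave an example on $[0,1]$ in which it does not, so some regularity is necessary. \cite{ve} obtained finite-sample bounds for convex families, using a test built from a single pair of distributions. These results do not cover general smooth parametric families, for which the proof of LLY is the only one we know.

That proof starts from Chernoff's large deviations theorem, used uniformly in the parameter. It truncates the gradient of the log-likelihood at $e^{n^{1-\beta}}$ and bounds an excursion probability by a change of measure on the sample paths of a random field. This is done for a simple null hypothesis first, and then again for a partially maximized likelihood ratio. The lower bound is obtained from a Neyman--Pearson test of matching size and the continuity of the rate function.

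We replace these steps by the two pointwise inequalities \eqref{pointlow} and \eqref{pointup} below. For the upper bound, we keep one observation from the proof of Lemma 14 of LLY: a function with bounded gradient stays close to its maximum on a set whose volume is not too small. We let that volume depend on the sample and leave it inside the integral. Since the integrand is then bounded by a sum of products, the maximization over a $d$-dimensional parameter costs only a factor of order $n^d$. For the lower bound, we apply H\"older's inequality to two nearby powers of the likelihood ratio. This device, of Paley--Zygmund type, is known from the study of tail probabilities; see \citet[Section 2.2]{jw}. Here it converts the upper bound on either error probability directly into the lower bound on the other, so that even Chernoff's theorem for simple hypotheses is not needed as an input.

Section \ref{SecMain} states the results, Section \ref{SecExt} gives two extensions, and Section \ref{SecConc} contains closing comments. The proof occupies the three short appendices.

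\section{Main results}\label{SecMain}

\subsection{Two simple hypotheses -- the Chernoff index}\label{SecSimple}

Let $g$ and $h$ be densities of two distinct, mutually absolutely continuous distributions, and put
\[
M(z)=\int g^{1-z}h^z\,d\mu,\qquad 0\le z\le 1.
\]
The arithmetic--geometric mean inequality gives
\begin{equation}\label{amgm}
g^{1-z}h^z\le(1-z)g+zh,
\end{equation}
so $M$ is finite and continuous on $[0,1]$, and $M(0)=M(1)=1$. It is the moment generating function under $g$ of $\log(h/g)$, which is not almost surely zero. Hence $M$ is strictly convex, and differentiable on $(0,1)$. It therefore has a unique minimizer $z_*\in(0,1)$, and $M'(z_*)=0$. The Chernoff index, in its usual closed form (see Section 2.1 of LLY), is
\[
\rho(g,h)=-\log M(z_*)\in(0,\infty).
\]
It is symmetric in $g$ and $h$. We need one fact about it.

\begin{proposition}\label{PropLow}
Let $r=\rho(g,h)$, and let $A_n$ be any events determined by $X_1,\dots,X_n$. Then
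\[
\limsup_{n\to\infty}\frac1n\log P_h(A_n^c)\le-r
\qquad\mbox{implies}\qquad
\liminf_{n\to\infty}\frac1n\log P_g(A_n)\ge-r.
\]
\end{proposition}

The statement is classical. It is one point on the trade-off curve of \cite{hoeffding}, and it can be deduced from Cram\'er's theorem, as in \cite{nagaoka}. Appendix \ref{AppLow} proves it directly.

\subsection{The Chernoff index for composite hypotheses}

Set
\[
\rho_{\theta\gamma}=\rho(g_\theta,h_\gamma),
\qquad
\rho=\inf_{\theta\in\Theta,\,\gamma\in\Gamma}\rho_{\theta\gamma}.
\]
We work on the common support of the densities. As the conditions of LLY presuppose, the log-densities are finite there and differentiable in their parameters. Define
\[
S_1(x)=\sup_{\theta\in\Theta}|\nabla_\theta\log g_\theta(x)|,
\qquad
S_2(x)=\sup_{\gamma\in\Gamma}|\nabla_\gamma\log h_\gamma(x)|,
\]
and let $\mathcal F$ be the union of the two families. LLY assume the following.

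\begin{itemize}
\item[A1] The divergence $E_{g_\theta}\log\{g_\theta(X)/h_\gamma(X)\}$ has a positive minimum over $\Theta\times\Gamma$.
\item[A2] The sets $\Theta\subset\mathbb R^{d_g}$ and $\Gamma\subset\mathbb R^{d_h}$ are compact and have $C^1$ boundaries. That is, near each boundary point the set is, in suitable orthogonal coordinates, the region on and above the graph of a $C^1$ function.
\item[A3] For some $\eta,x_0>0$, we have $P_f(S_i>x)\le e^{-(\log x)^{1+\eta}}$ for all $x>x_0$, $f\in\mathcal F$ and $i=1,2$.
\end{itemize}

\begin{remark}\label{RemCond}
We use these conditions only through three consequences.
\begin{itemize}
\item[B1] No distribution belongs to both families.
\item[B2] Both parameter sets are compact. For some $v>0$, every point of either set lies in a convex subset of that set with diameter at most $1$ and volume at least $v$.
\item[B3] $K=\sup_{f\in\mathcal F}E_f\{(1+S_1)^{d_g}+(1+S_2)^{d_h}\}$ is finite.
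\end{itemize}
Clearly A1 gives B1. The bound in A3 decays faster than every power of $x$, which gives B3. For B2, note that the graph in A2 is locally Lipschitz, say with constant $c$. So for some $\delta\in(0,1/2]$, and every point $y$ of the set near a given boundary point, the set contains the cone
$y+\{(u',u_d):u_d\ge c|u'|,\ |u|\le\delta\}$.
Near an interior point, a small ball of fixed radius does the same job. Finitely many such neighborhoods cover the set, and we take $v$ to be the least of the volumes that occur.
\end{remark}

The upper bound is the following finite-sample estimate.

\begin{lemma}\label{LemUp}
Assume B1--B3, and let $\kappa=e^{1+\rho}K\max\{\vol(\Theta),\vol(\Gamma)\}/v$. For every $n\ge1$,
\[
\sup_{\theta\in\Theta}P_{g_\theta}(LR_n\ge1)\le\kappa\,n^{d_h}e^{-n\rho},
\qquad
\sup_{\gamma\in\Gamma}P_{h_\gamma}(LR_n\le1)\le\kappa\,n^{d_g}e^{-n\rho}.
\]
\end{lemma}

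Together with Proposition \ref{PropLow}, it yields the main theorem of LLY. As usual, $a_n\sim b_n$ means that $a_n/b_n\to1$.

\begin{theorem}[Li, Liu and Ying]\label{ThmMain}
Under A1--A3, the infimum $\rho$ is attained and positive, and
\[
\sup_{\theta\in\Theta}\log P_{g_\theta}(C_1)
\;\sim\;
\sup_{\gamma\in\Gamma}\log P_{h_\gamma}(C_1^c)
\;\sim\;
-n\min_{\theta\in\Theta,\,\gamma\in\Gamma}\rho_{\theta\gamma}.
\]
\end{theorem}

\subsection{Weaker technical conditions}

The proof of Theorem \ref{ThmMain} uses only B1--B3, so it also establishes the next statement.

\begin{corollary}
The conclusions of Theorem \ref{ThmMain} hold under B1--B3.
\end{corollary}

Condition A3 forces all moments of $S_1$ and $S_2$ to be finite, while B3 asks only for those of orders $d_g$ and $d_h$. Condition B2 admits boxes, simplices and other sets with corners. A simple hypothesis is the case of dimension zero, where the single parameter point has volume one and score zero. The proofs apply to that case unchanged, so Lemma 3 of LLY is also recovered.

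\section{Extensions}\label{SecExt}

\subsection{Other thresholds}

Theorem \ref{ThmMain} remains true for $C_{\lambda_n}$ whenever $\log\lambda_n=o(n)$. This includes selection by the Akaike and Bayesian information criteria. Indeed, on $\{LR_n\ge\lambda\}$ we have $\max_\gamma H_\gamma\ge\lambda G_\theta$. Inequality \eqref{pointup} therefore holds for this event once its right side is multiplied by $\max(1,1/\lambda)$. By symmetry, each bound in Lemma \ref{LemUp} grows by a factor of at most $e^{|\log\lambda_n|}=e^{o(n)}$, and Appendix \ref{AppMain} applies as before.

\subsection{More than two families}

Consider finitely many families $\mathcal F_1,\dots,\mathcal F_m$, each pair of which satisfies B1--B3. Let $\rho$ now be the smallest of the pairwise indices, and let $\hat k$ label a family with the largest maximized likelihood. Then
\[
\max_k\sup_{f\in\mathcal F_k}\log P_f(\hat k\ne k)\sim-n\rho,
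\]
as in Section 3.2 of LLY. For the upper bound, sum Lemma \ref{LemUp} over the $m-1$ competing families. For the lower bound, take $g\in\mathcal F_k$ and $h\in\mathcal F_j$ with $j\ne k$ and $\rho(g,h)=\rho$. Proposition \ref{PropLow} applies to $A_n=\{\hat k\ne k\}$ because $A_n^c\subset\{\hat k\ne j\}$.

\section{Concluding remarks}\label{SecConc}

The proof shows where the assumptions act. The conditions on the scores and on the shape of the parameter sets ensure that maximizing the likelihood costs at most a polynomial factor. Compactness and continuity supply a least favorable pair. The lower bound then holds for any test that meets the upper bound.

We do not claim that the powers of $n$ in Lemma \ref{LemUp} are sharp. We have also not revisited the further results of LLY on noncompact parameter sets, Bayes factors and families that are not separated.

\appendix

\section{Proof of Proposition \ref{PropLow}}\label{AppLow}

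Let $L=\prod_{i=1}^n h(X_i)/g(X_i)$, so that $E_gL^z=M(z)^n$. Take $s=z_*+\varepsilon$ and $t=z_*+2\varepsilon$, where $\varepsilon>0$ is small enough that $t<1$. We have $L^s\le L^{z_*}$ when $L\le1$, and $L^s\le L$ when $L>1$. Hence
\begin{equation}\label{pointlow}
L^s\le L^{z_*}+L\,\ind_{A_n^c}+L^s\,\ind_{A_n}.
\end{equation}
Take expectations under $g$, and apply H\"older's inequality to the last term:
\[
M(s)^n\le e^{-nr}+P_h(A_n^c)+M(t)^{ns/t}\,P_g(A_n)^{1-s/t}.
\]
Since $M(s)>M(z_*)=e^{-r}$, the hypothesis shows that the first two terms on the right sum to at most $M(s)^n/2$ for large $n$. The third term is then at least $M(s)^n/2$, and so
\[
\liminf_{n\to\infty}\frac1n\log P_g(A_n)\ge\frac{t\log M(s)-s\log M(t)}{t-s}.
\]
Because $M'(z_*)=0$, both $\log M(s)$ and $\log M(t)$ equal $-r+o(\varepsilon)$. As $t-s=\varepsilon$, the right side tends to $-r$ when $\varepsilon\to0$. \qed

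\section{Proof of Lemma \ref{LemUp}}\label{AppUp}

Exchanging the two families replaces $LR_n$ by $1/LR_n$, so it suffices to prove the first bound. Fix $\theta$, and write
\[
d=d_h,\qquad W=1+S_2,\qquad T=\sum_{i=1}^nW(X_i).
\]
Then $1\le T<\infty$ almost everywhere, and $|\nabla_\gamma\log H_\gamma|\le T$ on $\Gamma$.

Consider a sample with $LR_n\ge1$ and $T<\infty$. A maximizer $\hat\gamma$ of $H_\gamma$ satisfies $H_{\hat\gamma}\ge G_\theta$. Take the convex set that B2 provides at $\hat\gamma$, and shrink it towards $\hat\gamma$ by the factor $1/T$. The result is a convex subset of $\Gamma$ that contains $\hat\gamma$, with diameter at most $1/T$ and volume at least $vT^{-d}$. On this subset the mean value theorem gives $H_\gamma\ge H_{\hat\gamma}/e\ge G_\theta/e$. Therefore, almost everywhere,
\begin{equation}\label{pointup}
G_\theta\,\ind_{\{LR_n\ge1\}}\le\frac ev\int_\Gamma T^d\min(G_\theta,H_\gamma)\,d\gamma.
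\end{equation}

Next fix $\gamma$. Let $q=g_\theta^{1-z}h_\gamma^z$, where $z\in(0,1)$ is chosen so that $\int q\,d\mu=e^{-\rho_{\theta\gamma}}\le e^{-\rho}$. We have
\[
\min(G_\theta,H_\gamma)\le G_\theta^{1-z}H_\gamma^z=\prod_{i=1}^nq(X_i),
\qquad
T^d\le n^{d-1}\sum_{i=1}^nW(X_i)^d,
\]
the latter by Jensen's inequality. Also $\int W^dq\,d\mu\le K$, by \eqref{amgm} and B3. It follows that
\begin{equation}\label{product}
\int T^d\min(G_\theta,H_\gamma)\,d\mu^n
\le n^d\Big(\int W^dq\,d\mu\Big)\Big(\int q\,d\mu\Big)^{n-1}
\le Kn^de^{-(n-1)\rho}.
\end{equation}
Integrate \eqref{pointup} with respect to $\mu^n$. Tonelli's theorem and \eqref{product} give
\[
P_{g_\theta}(LR_n\ge1)\le\frac ev\vol(\Gamma)\,Kn^de^{-(n-1)\rho}\le\kappa\,n^de^{-n\rho},
\]
and this bound does not depend on $\theta$. \qed

\section{Proof of Theorem \ref{ThmMain}}\label{AppMain}

Conditions B1--B3 hold by Remark \ref{RemCond}. The definition of the index gives
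\[
1-e^{-\rho_{\theta\gamma}}
=\sup_{0\le z\le1}\int\big\{(1-z)g_\theta+zh_\gamma-g_\theta^{1-z}h_\gamma^z\big\}\,d\mu.
\]
The integrand is continuous in $(\theta,\gamma)$, and nonnegative by \eqref{amgm}. By Fatou's lemma each integral is lower semicontinuous in $(\theta,\gamma)$, and hence so is the supremum. Thus $\rho_{\theta\gamma}$ attains its infimum on the compact set $\Theta\times\Gamma$, say at $(\theta_*,\gamma_*)$. By B1 and Section \ref{SecSimple}, $\rho=\rho(g_{\theta_*},h_{\gamma_*})>0$.

Lemma \ref{LemUp} shows that
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\frac1n\sup_\theta\log P_{g_\theta}(C_1)\le-\rho,
\qquad
\limsup_{n\to\infty}\frac1n\sup_\gamma\log P_{h_\gamma}(C_1^c)\le-\rho.
\end{equation}
The second of these bounds lets us apply Proposition \ref{PropLow} to the pair $(g_{\theta_*},h_{\gamma_*})$ with $A_n=C_1$. The first lets us apply it to the pair $(h_{\gamma_*},g_{\theta_*})$ with $A_n=C_1^c$. We obtain
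\[
\liminf_{n\to\infty}\frac1n\log P_{g_{\theta_*}}(C_1)\ge-\rho,
\qquad
\liminf_{n\to\infty}\frac1n\log P_{h_{\gamma_*}}(C_1^c)\ge-\rho.
\]
Hence both sequences in \eqref{limsup} converge to $-\rho$, which is the assertion. \qed

\end{document}
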